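\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}

\title{Green's Functions Suffice: A Short Proof of the Discretization-Mismatch Bound for Gauge-Invariant Spectral Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rigotti, Thumiger and Frick state that their gauge-invariant spectral attention block, run on two nested samples of an $m$-dimensional manifold, gives outputs that differ by $\bO(n^{-1/(m+4)})+\bO(r^{-1/2})$, up to logarithms. Here $n$ is the smaller sample size and $r$ is the embedding dimension. Their argument applies a spectral convergence theorem to each term of an eigenfunction expansion. We give a short direct proof that needs no spectral convergence theorem. A maximum principle compares the Green's functions of the graph and the manifold, a three-term identity passes to other filters, and a variance bound handles the random projection. One hypothesis has to be corrected: a Lipschitz trace-class filter need not give any polynomial rate, as we show by a counterexample. We assume polynomial decay instead, and also treat the Laplacian-eigenmap and FastRP filters.
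\end{abstract}

\section{Introduction}

Attention on a mesh can serve as a neural operator only if its output depends little on the resolution. The main theorem of \cite{gist} (Propositions~4.1 and~A.1 and Corollary~A.8 there) asserts this for the Gauge-Invariant Spectral Transformer (GIST), whose queries and keys are random projections of a filtered graph Laplacian.

\paragraph{Two obstacles to a proof by eigenvectors.}
The argument in \cite{gist} expands the attention kernel in eigenvectors and applies the theorem of Calder and Garc\'ia Trillos \cite{cgt} term by term. The first obstacle is the length of that theorem's proof, which combines a variational comparison of eigenvalues with a bootstrap and a perturbation analysis of eigenspaces. The second is that its constants depend on the eigenvalue and on the adjacent gaps, so a rate for each term is not a rate for the sum. This step is not justified in \cite{gist}, and it fails in the generality claimed.

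\paragraph{Main contributions.}
Both obstacles disappear if one compares the \emph{inverses} of the two Laplacians. We provide:
\begin{enumerate}[leftmargin=*]
\item a pointwise estimate for the graph Green's function, by a maximum principle;
\item a derivation of the kernel and output bounds from this one estimate;
\item counterexamples showing that the filter hypothesis of \cite{gist} must be strengthened.
\end{enumerate}
The outside inputs are textbook facts: the inequalities of Bernstein, Young and Sobolev, normal coordinates, and the gradient bound for the Green's function of a closed manifold. No result about graph Laplacians is quoted.

\section{Related works}

\paragraph{Spectral convergence.}
We use the $\eps$-graphs of \cite{cgt}. From that work we also borrow the use of Bernstein's inequality for pointwise consistency, and the identification of nodes with pieces of the manifold of almost equal volume, which builds on \cite{bik}. Uniform convergence of eigenvectors is proved in \cite{cgl} by coupling random walks, and in \cite{dww}, where truncated heat kernels are also treated.

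\paragraph{Graph Green's functions.}
The closest work to our key estimate is that of Bungert et al.\ \cite{poisson}. They obtain $\ell^1$ rates for graph Poisson equations with point sources on Euclidean domains, allowing non-uniform densities, and they mollify the source as we do. Green's function bounds on Poisson point clouds appear in \cite{av}, and a maximum principle gives uniform convergence of graph regressors in \cite{gm}. The inverse-degree term that we subtract on the diagonal is familiar from resistance distances \cite{lrh}. Our contraction step is Doeblin's classical minorization argument.

\paragraph{Transferability.}
Comparing resolvents through an identification map, and then passing to functions of the operators, is the method of Post \cite{post}. It is applied to graph neural networks in \cite{koke}. Graph transformers are shown to inherit transferability from their positional encodings in \cite{porras}. The Hilbert--Schmidt inequality that we use is classical \cite{kittaneh}.

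\paragraph{Positioning this proof.}
The statement, its splitting into discretization and projection errors, and the observation on gauge invariance are due to \cite{gist}. Our contribution is the route to entrywise convergence of the kernel. We know of no earlier complete proof of the bound.

\section{Approach}

\subsection{Preliminaries}

\paragraph{Graph Laplacian.}
Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $m$, with distance $d$ and balls $B(x,t)$. Integrals over $M$ use the volume normalized to mass one. Let $\Delta\ge0$ be the Laplace--Beltrami operator, with eigenvalues $0=\mu_0<\mu_1\le\cdots$ and orthonormal eigenfunctions $\psi_l$. Draw $x_1,x_2,\ldots$ independently and uniformly. The graph on $X_n=\{x_1,\ldots,x_n\}$ is defined by
\[
\eps=\eps_n=\Bigl(\frac{\log n}{n}\Bigr)^{\frac1{m+4}},\qquad
w(x,y)=\eps^{-m}\eta\Bigl(\frac{|x-y|}{\eps}\Bigr),\qquad
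Lu(x)=\frac1{n\eps^2}\sum_{y\in X_n}w(x,y)\bigl(u(x)-u(y)\bigr).
\]
Here $|x-y|$ is either $d(x,y)$ or the Euclidean distance in a smooth isometric embedding. The profile $\eta$ is nonincreasing, positive on $[0,1)$ and zero on $(1,\infty)$. It is scaled so that $\int_{\R^m}|z|^2\eta(|z|)\,dz=2m\operatorname{Vol}(M)$.

\paragraph{Spectral embeddings.}
For a filter $f$ put $g=f^2$ and
\[
K_n(x_i,x_j)=n\,[g(L)]_{ij},\qquad
K(x,y)=\sum_l g(\mu_l)\psi_l(x)\psi_l(y),\qquad
\widetilde\Phi^n=\sqrt n\,f(L)R.
\]
The matrix $R\in\R^{n\times r}$ is independent of the sample. The entries of $\sqrt r\,R$ are i.i.d.\ with mean zero, variance one and bounded fourth moment; the sub-Gaussian entries of \cite{gist} qualify. We write $\tilde\phi^n_x$ for the row of $\widetilde\Phi^n$ at the node $x$.

\paragraph{Filters.}
The \emph{Green filter}, which gives Laplacian eigenmaps, is $g(\lambda)=1/\lambda$ with $g(0)=0$. Its kernels are denoted by $G_n$ and $G$, so $G$ is the Green's function of $\Delta$. A filter is \emph{regular} if $g$ is locally Lipschitz on $(0,\infty)$ and
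\begin{equation}\label{eq:regular}
|g(\lambda)|+\lambda|g'(\lambda)|=\bO(\lambda^{-3a})\quad\text{as }\lambda\to\infty,
\qquad a=\lceil(m+5)/2\rceil .
\end{equation}
The value $g(0)$ is free. Heat filters and compactly supported Lipschitz filters are regular.

\subsection{Our approach: compare the inverses}

Fix a pole, and consider the error between $G_n$ and a smoothed copy of $G$. Applying $L$ shows that this error is close to its own local averages. Testing the graph equation against the smoothed $G$ shows that certain local averages of the error are close to zero. The two facts together force the error to be small. Every other filter is a function of the inverse Laplacian, so the graph is not examined again.

\section{Results}

\subsection{Theoretical guarantees}

\begin{proposition}[Informal version of Corollary~\ref{cor:output}]
For a regular filter, the outputs of a gauge-invariant attention block on $X_n\subseteq X_{n'}$ differ at a common node by $\bO(\eps_n+r^{-1/2})$, with probability arbitrarily close to one.
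\end{proposition}

\noindent\textit{Proof sketch.}
The maximum principle gives $|G_n-G|=\bO(\eps\,d^{1-m})$ off the diagonal. By Young's inequality, the $a$th powers of the two inverses are then $\bO(\eps)$ apart as maps $L^2\to L^\infty$, and this yields $|K_n-K|=\bO(\eps)$. The numerator and denominator of the output are averages over the $r$ independent columns of $R$, so each has variance $\bO(1/r)$. Appendix~\ref{app:proofs} gives the complete argument.

\subsection{Relation to the printed statement}

Three conventions of \cite{gist} are made explicit here. The logarithm in $\eps_n$ is the one suppressed in its Proposition~A.2. The factor $n$ in $K_n$ normalizes eigenvectors in the empirical $L^2$ norm, as their convergence requires. Node features are samples of a function on $M$, as the quadrature step of its Remark~A.9 presupposes.

Condition \eqref{eq:regular} is a real change. In \cite{gist}, $g$ is only required to be Lipschitz away from zero with $\sum_l g(\mu_l)<\infty$. We do not prove that version, because it is false.

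\begin{proposition}[Trace class is not enough]\label{prop:counter}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $m/2<s\le(m+4)/2$, the Lipschitz trace-class function $g(\lambda)=(1+\lambda)^{-s}$ has $K_n(x_1,x_1)\to\infty$ in probability.
\item On the circle there is a Lipschitz trace-class $g$ for which, along a sequence of sample sizes, neither the off-diagonal kernel mismatch nor the output mismatch has a polynomial rate. This happens for arbitrarily large $r$, with bounded embeddings and all the other assumptions on the attention block in force.
\end{enumerate}
\end{proposition}

\section{Conclusions}

The mismatch bound follows from a single estimate on the graph Green's function. Its proof never matches a graph eigenvector with a continuum eigenfunction, so multiplicities and small gaps play no role.

\paragraph{Limitations and future work.}
The exponent in \eqref{eq:regular} was chosen for brevity. For $g=(1+\lambda)^{-s}$, uniform convergence fails when $s\le(m+4)/2$ and is proved when $s\ge3a$. We leave the intermediate range open. Like \cite{gist}, we treat uniform sampling and a single block.

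\appendix
\section{Proofs}\label{app:proofs}

Throughout, $n$ is large. Constants in $\lesssim$ and $\bO$ depend only on $M$, $\eta$, $f$ and the bounds in the hypotheses. We write $Y=\OP(b)$ if for each $\delta>0$ there is $C_\delta$ such that $\|Y\|\le C_\delta b$ with probability at least $1-\delta$, for all large $n$, all $n'\ge n$ and all $r$.

\subsection{Proof of the mismatch bound}

\begin{proposition}[Full statement]\label{prop:full}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Continuum limit.)} With probability $1-\bO(n^{-2})$, for all $x,y\in X_n$,
\[
|G_n(x,y)-G(x,y)|\lesssim\eps_n\,d(x,y)^{1-m}\qquad(x\ne y),
\]
and $|K_n(x,y)-K(x,y)|\lesssim\eps_n$ for every regular filter.
\item \textbf{(Kernel mismatch.)} Let $x=x_i$ and $y=x_j$ with $i,j\le n\le n'$. For a regular filter,
\[
\langle\tilde\phi^n_x,\tilde\phi^n_y\rangle-\langle\tilde\phi^{n'}_x,\tilde\phi^{n'}_y\rangle=\OP(\eps_n+r^{-1/2}).
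\]
For the Green filter and $i\neq j$, the same holds with $r^{-1/2}$ multiplied by $n'\eps_{n'}^2$, the order of the diagonal of $G_{n'}$.
\item \textbf{(Gauge invariance.)} The kernels and embeddings do not depend on a choice of eigenbasis.
\end{enumerate}
\end{proposition}

\subsubsection{Stage 1: the Green's function}

For functions on $X_n$ put $\langle u,v\rangle_n=\frac1n\sum_xu(x)v(x)$ and $\delta_y=n\one_{\{y\}}$. The \emph{kernel} of a matrix $T$ is $T(x,y)=nT_{xy}$, so that $Tu(x)=\langle T(x,\cdot),u\rangle_n$.

\paragraph{The sample.}
Suppose that $|F|\lesssim\eps^{-m}$ and that $F$ vanishes outside a set of measure $\bO(\eps^m)$. Then $F(x_1)$ has variance $\bO(\eps^{-m})$. Since $n\eps^{m+4}=\log n$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\langle F,1\rangle_n=\int F+\bO(\eps^2)\quad\text{with probability at least }1-n^{-4}.
\end{equation}
The function $F$ may depend on two of the nodes: condition on them, and note that they contribute $\bO(1/(n\eps^m))=\bO(\eps^4)$ to the average. We use \eqref{eq:bern} for $\bO(n^2)$ functions, and work on the event that it holds for all of them.

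The Voronoi cells of a maximal $\eps/16$-separated subset of $M$ have diameter at most $\eps/8$ and measure of order $\eps^m$. By \eqref{eq:bern}, a cell $V$ contains $n|V|(1+\bO(\eps^2))$ nodes. Sharing each cell equally among its nodes partitions $M$ into pieces
\begin{equation}\label{eq:pieces}
U_x\subseteq B(x,\eps/8),\qquad n|U_x|=1+\bO(\eps^2)\qquad(x\in X_n).
\end{equation}
Edges have length at most $2\eps$, so $\deg(x)=\langle w(x,\cdot),1\rangle_n$ is of order one and $\|L\|\lesssim\eps^{-2}$. Let $P=I-\eps^2\deg^{-1}L$ be the random walk, with kernel $w(x,y)/\deg(x)$. If $d(x,y)\le5\eps/4$, the cell containing their midpoint lies within $3\eps/4$ of both points. Hence
\begin{equation}\label{eq:minor}
P^2(x,y)\gtrsim\eps^{-m}\quad\text{whenever }d(x,y)\le5\eps/4 .
\end{equation}
In particular, the graph is connected.

Put $\rho(x,y)=(\eps+d(x,y))^{1-m}$. This weight is bounded below, and it changes by a bounded factor when an argument moves by $\bO(\eps)$. Moreover,
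\begin{equation}\label{eq:rho}
\langle\rho(x,\cdot),1\rangle_n\lesssim1,\qquad
\langle\rho(x,\cdot),\rho(\cdot,y)\rangle_n\lesssim\rho(x,y).
\end{equation}
The first bound follows from \eqref{eq:pieces} and the integrability of $d^{1-m}$. It implies the second, since every point is at distance at least $d(x,y)/2$ from $x$ or from $y$.

\begin{lemma}[Mean value formula]\label{lem:mean}
For each $x\in M$ there is a probability measure $\nu_x$ on $B(x,\eps)$ such that, for every smooth $u$,
\[
\eps^{-2}\int w(x,z)\bigl(u(x)-u(z)\bigr)\,dz=\int\Delta u\,d\nu_x+\bO(\eps\Lambda),
\qquad\Lambda=\sup_{B(x,2\eps)}|\nabla u|.
\]
\end{lemma}

\begin{proof}
Use normal coordinates $z$ at $x$, in which the volume density is $1+\bO(|z|^2)$. Let $\bar u(t)$ be the Euclidean mean of $u$ over $|z|=t$, and let $D(t)$ be the Riemannian mean of $\Delta u$ over $B(x,t)$. The divergence theorem gives $\bar u'(t)=-\frac tmD(t)+\bO(t^2\Lambda)$, so
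\[
u(x)-\bar u(t)=\int_0^t\frac sm D(s)\,ds+\bO(t^3\Lambda).
\]
The main term integrates $\Delta u$ against a positive measure of mass $t^2/(2m)$. Set $t=|z|$ and integrate against $\eps^{-2}$ times the flat measure $\eps^{-m}\eta(|z|/\eps)\,dz/\operatorname{Vol}(M)$. By the scaling of $\eta$, this proves the lemma with the flat measure in place of $w(x,z)\,dz$.

These two measures differ by $\bO(\eps^2)$ in total variation. Indeed, chordal and geodesic distances agree up to a factor $1+\bO(\eps^2)$ on $B(x,2\eps)$. Thus $\eps^mw(x,z)$ lies between $\eta(|z|/\eps)$ and $\eta((1-C\eps^2)|z|/\eps)$, whose integrals have ratio $1+\bO(\eps^2)$. Since $|u(x)-u(z)|\le2\eps\Lambda$, changing the measure costs $\bO(\eps\Lambda)$.
\end{proof}

\begin{proposition}[Green's function estimate]\label{prop:green}
Let $x,y\in X_n$, and let $x'\ne y'$ be points of $M$ within $\eps/8$ of $x$ and $y$ respectively. Then
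\[
|G_n(x,y)-G(x',y')|\lesssim\eps\,d(x',y')^{1-m}+n\eps^2\one_{x=y}.
\]
\end{proposition}

\begin{proof}
The function $G$ is symmetric, is smooth off the diagonal, has mean zero in each variable, and satisfies $\Delta G(\cdot,y)=\mathrm{Dirac}_y-1$ and $|G|+|\nabla G|\lesssim d^{1-m}$. See \cite[Theorem~4.13]{aubin}; on a circle, $G$ is an explicit quadratic.

\emph{(1) Smoothing the pole.}
Let $b_y\lesssim\eps^{-m}$ be a smooth probability density supported in $B(y,\eps/4)$, and put $H_y=\int G(\cdot,z)b_y(z)\,dz$. Then
\[
\Delta H_y=b_y-1,\qquad |H_y|+|\nabla H_y|\lesssim\rho(\cdot,y).
\]
From $\int b_xH_y=\int b_yH_x$, and from $\int H_y=0$ together with \eqref{eq:pieces}, we obtain
\begin{equation}\label{eq:H}
H_x(y)=H_y(x)+\bO(\eps\rho(x,y)),\qquad\langle H_y,1\rangle_n=\bO(\eps).
\end{equation}
Apply \eqref{eq:bern} to $F=w(x,\cdot)(H_y(x)-H_y)/(\eps\rho(x,y))$, and then Lemma~\ref{lem:mean}. The result is
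\begin{equation}\label{eq:LH}
LH_y(x)=Q(y,x)-1+\bO(\eps\rho(x,y)),\qquad Q(y,x):=\int b_y\,d\nu_x .
\end{equation}
We have $0\le Q(y,x)\lesssim\eps^{-m}$, and $Q(y,x)=0$ if $d(x,y)>5\eps/4$. By \eqref{eq:minor}, there is a constant $\theta\in(0,1)$ with $P^2\ge\theta Q$ entrywise. Averaging \eqref{eq:LH} over $x$ gives $Q1=1+\bO(\eps)$.

Fix $y$, write $\rho=\rho(\cdot,y)$, and put $u=G_n(\cdot,y)$. Thus $Lu=\delta_y-1$ and $\langle u,1\rangle_n=0$. Define
\[
h=u-H_y-\frac{\eps^2\delta_y}{\deg(y)},\qquad
\omega=(\ell\eps+d(\cdot,y))^{1-m},\qquad
N=\max_{X_n}\frac{|h|}{\omega}.
\]
The constant $\ell\ge1$ is chosen so that $(1+4/\ell)^{m-1}(1-\theta/2)\le1-\theta/4$. The weights $\omega$ and $\rho$ are comparable. We will show that $N\lesssim\eps$.

\emph{(2) The error is close to its local averages.}
In $(I-P)h$ the multiples of $\delta_y$ cancel, leaving
\[
(I-P)h=-\frac{\eps^2(1+LH_y)}{\deg}+\frac{\eps^2P(\cdot,y)}{\deg(y)}=\bO(\eps\rho).
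\]
Here we used \eqref{eq:LH} and the bound $\eps^{2-m}\lesssim\eps\rho$ on $B(y,2\eps)$. It follows that $h-P^2h=\bO(\eps\rho)$.

\emph{(3) Its $Q$-averages are small.}
Since $L$ is symmetric,
\[
\langle LH_x,u\rangle_n=\langle H_x,\delta_y-1\rangle_n=H_y(x)+\bO(\eps\rho(x,y))
\]
by \eqref{eq:H}. We also have $|u|\lesssim(1+N)\rho+\eps^2\delta_y$. So by \eqref{eq:LH} and \eqref{eq:rho}, the left side is $Qu(x)+\bO(\eps(1+N)\rho(x,y))$. Finally, $QH_y=H_y+\bO(\eps\rho)$ and $\eps^2Q\delta_y=\bO(\eps\rho)$. Subtracting gives $Qh=\bO(\eps(1+N)\rho)$.

\emph{(4) The maximum principle.}
Steps (2) and (3) combine to
\[
h=(P^2-\theta Q)h+\bO(\eps(1+N)\omega).
\]
The matrix $P^2-\theta Q$ is nonnegative and has row sums at most $1-\theta/2$. It links only nodes within distance $4\eps$, over which $\omega$ changes by a factor of at most $(1+4/\ell)^{m-1}$. Therefore
\[
N\le(1-\theta/4)N+C\eps(1+N),
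\]
and $N\lesssim\eps$. Hence $G_n(x,y)=H_y(x')+\bO(\eps\,d(x',y')^{1-m}+n\eps^2\one_{x=y})$.

It remains to check that $|H_y(x')-G(x',y')|\lesssim\eps\,d(x',y')^{1-m}$. If $d(x',y')\ge\eps$, this is the gradient bound for $G(x',\cdot)$ on $B(y',3\eps/8)$, which contains the support of $b_y$. Otherwise, move $x'$ radially out to distance $\eps$ from $y'$. This changes both terms by $\bO(\eps\,d(x',y')^{1-m})$.
\end{proof}

Taking $x'=x$ and $y'=y$ proves the first assertion of (i).

\subsubsection{Stage 2: regular filters}

Embed functions on $X_n$ isometrically in $L^2(M)$ by $J\one_{\{x\}}=\one_{U_x}/\sqrt{n|U_x|}$. For any matrix $T$, the kernel of $JTJ^*$ on $U_x\times U_y$ is $(1+\bO(\eps^2))\,T(x,y)$. Let $A=\Delta^\dagger$ and $A_n=JL^\dagger J^*$, where $\dagger$ denotes the pseudoinverse. By Proposition~\ref{prop:green}, the kernels of $A$, $A_n$ and $(A_n-A)/\eps$ are all $\bO(\Gamma)$, where
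\[
\Gamma(x',y')=d(x',y')^{1-m}+n\eps\,\one\{x',y'\text{ lie in the same piece}\}.
\]
The rows and columns of $\Gamma$ are bounded in $L^{p_0}$ for $p_0=\frac{m+5}{m+4}$, because $(m-1)p_0<m$ and $\eps n^{1/(m+5)}\lesssim1$. By Young's inequality for integral kernels, the three operators therefore have norm $\bO(1)$ from $L^p$ to $L^q$ whenever $0\le\frac1p-\frac1q\le\frac1{m+5}$.

A product of $a$ such operators thus maps $L^2$ to $L^\infty$ with norm $\bO(1)$. Put $S=A^a$ and $S_n=A_n^a$. Writing $S_n-S=\sum_{j<a}A_n^j(A_n-A)A^{a-1-j}$, we get
\begin{equation}\label{eq:powers}
\|S\|_{2\to\infty}+\|S_n\|_{2\to\infty}\lesssim1,\qquad\|S_n-S\|_{2\to\infty}\lesssim\eps .
\end{equation}
By self-adjointness, the same bounds hold from $L^1$ to $L^2$. Also $\|A_n-A\|_{2\to2}\lesssim\eps$, so the spectra of $S$ and $S_n$ lie in $[0,(2/\mu_1)^a]$.

On this interval define $\chi(t)=t^{-2}g(t^{-1/a})$, with $\chi(0)=0$. By \eqref{eq:regular}, $\chi$ is Lipschitz. If $S_nu=\alpha u$ and $Sv=\beta v$, then
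\[
\langle u,(\chi(S_n)-\chi(S))v\rangle=(\chi(\alpha)-\chi(\beta))\langle u,v\rangle,\qquad
\langle u,(S_n-S)v\rangle=(\alpha-\beta)\langle u,v\rangle .
\]
Summing squares over orthonormal eigenbases of the two compact operators gives
\begin{equation}\label{eq:HS}
\|\chi(S_n)-\chi(S)\|_{2\to2}\le\operatorname{Lip}(\chi)\,\|S_n-S\|_{\mathrm{HS}}\lesssim\|S_n-S\|_{2\to\infty}\lesssim\eps .
\end{equation}
Now write
\[
S_n\chi(S_n)S_n-S\chi(S)S
=(S_n-S)\chi(S_n)S_n+S\bigl(\chi(S_n)-\chi(S)\bigr)S_n+S\chi(S)(S_n-S).
\]
By \eqref{eq:powers} and \eqref{eq:HS}, each term on the right has norm $\bO(\eps)$ from $L^1$ to $L^\infty$, so its kernel is $\bO(\eps)$ almost everywhere. On $U_x\times U_y$, the kernel of the left side is
\[
(1+\bO(\eps^2))\bigl(K_n(x,y)-g(0)\bigr)-\bigl(K(x',y')-g(0)\bigr).
\]
Finally, $K$ is bounded and Lipschitz, because $g(\Delta)$ maps the Sobolev space $H^{-3a}$ into $H^{3a}\subset C^1$. So we may replace $(x',y')$ by $(x,y)$, and (i) is proved.

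\subsubsection{Stage 3: gauge invariance}

The matrix $f(L)$ is determined by $L$, and the operator $g(\Delta)$ by $\Delta$. Hence $K_n$, $K$ and, for each fixed $R$, the embeddings involve no choice of eigenbasis. This is (iii).

\subsubsection{Mismatch between two discretizations}

Condition on the sample, and let $\zeta_1,\ldots,\zeta_r$ be the columns of $\sqrt r\,\widetilde\Phi^n$. They are i.i.d.\ random functions on $X_n$ with covariance $K_n$. Expanding the fourth power of a sum of independent centered variables gives $\E\zeta_s(x)^4\lesssim K_n(x,x)^2$. Since $\langle\tilde\phi^n_x,\tilde\phi^n_y\rangle=\frac1r\sum_s\zeta_s(x)\zeta_s(y)$,
\begin{equation}\label{eq:var}
\E\bigl|\langle\tilde\phi^n_x,\tilde\phi^n_y\rangle-K_n(x,y)\bigr|^2\lesssim K_n(x,x)K_n(y,y)/r .
\end{equation}
The diagonal of $K_n$ is $\bO(1)$ for a regular filter, by (i). For the Green filter it is $\bO(n\eps^2)$, by Proposition~\ref{prop:green}, and $d(x_i,x_j)^{1-m}=\OP(1)$ when $i\ne j$. Part (ii) now follows from (i) and Chebyshev's inequality, applied at $n$ and at $n'$. \qed

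\subsubsection{From kernels to outputs}

Let $\varphi:\R\to\R$ act on each coordinate, and let $v$ be a vector-valued function on $M$ giving the values, that is, the node features multiplied by the weight matrix. The attention block computes
\[
e_n(x,y)=\langle\varphi(\tilde\phi^n_x),\varphi(\tilde\phi^n_y)\rangle,\qquad
o_n(x)=\frac{\langle e_n(x,\cdot),v\rangle_n}{\langle e_n(x,\cdot),1\rangle_n}.
\]
The assumptions on the block below are assumptions (a)--(f) of \cite[Corollary~A.8]{gist}. The two that concern random quantities are written as an event.

\begin{corollary}[Output mismatch]\label{cor:output}
Let the filter be regular, $v$ bounded and measurable, and $\varphi$ Lipschitz. Suppose that, on the event of Proposition~\ref{prop:full}(i),
\[
\E_R\,e_n(x,y)=\kappa\bigl(K_n(x,x),K_n(y,y),K_n(x,y)\bigr),
\]
where $\kappa$ does not depend on $n$ and is Lipschitz on its domain, uniformly in $r$. Fix $C_*,Z_*>0$, and let $x=x_i$ with $i\le n\le n'$. Let $\mathcal E$ be the event that, at both resolutions, the embeddings have norm at most $C_*$ and the denominator at $x$ is at least $Z_*$. Then
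\[
\bigl(o_n(x)-o_{n'}(x)\bigr)\one_{\mathcal E}=\OP(\eps_n+r^{-1/2}).
\]
\end{corollary}

\begin{proof}
We may assume that $\sqrt r\,|\varphi(0)|\lesssim1$. Indeed, if this number exceeds $1+4C_*\operatorname{Lip}(\varphi)$, divide $\varphi$ by it. The outputs do not change and the Lipschitz constants decrease. On $\mathcal E$, all vectors $\varphi(\tilde\phi_y)$ then lie within $1/4$ of one unit vector, so the denominators are at least $1/4$.

Thus $\sigma(t)=\sqrt r\,\varphi(t/\sqrt r)$ satisfies $|\sigma(t)|\lesssim1+|t|$. With $V=(v,1)$, the numerator and denominator of $o_n(x)$ form the vector
\[
Y_n=\langle e_n(x,\cdot),V\rangle_n=\frac1r\sum_{s=1}^r\sigma(\zeta_s(x))\,\langle\sigma(\zeta_s),V\rangle_n .
\]
Given the sample, the summands are i.i.d., and they have bounded second moment by Jensen's inequality and the fourth-moment bound above. Hence $Y_n=\E_RY_n+\OP(r^{-1/2})$.

Extend $\kappa$ to a Lipschitz function on $\R^3$. It is $\bO(1)$ on bounded sets, since $\E_Re_n=\bO(1)$. By (i), replacing $K_n$ by $K$ in $\E_RY_n$ costs $\bO(\eps_n)$. Given $x$, what remains is an average of bounded i.i.d.\ terms, apart from the single term $y=x$. Therefore
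\[
Y_n=\int\kappa\bigl(K(x,x),K(y,y),K(x,y)\bigr)V(y)\,dy+\OP(r^{-1/2}+\eps_n+n^{-1/2}).
\]
The integral is bounded and is the same for $n'$, and $n^{-1/2}\le\eps_n$. On $\mathcal E$ both denominators are bounded below, so the quotients differ by $\OP(\eps_n+r^{-1/2})$.
\end{proof}

\begin{remark}[Variants considered in \cite{gist}]
None of the following is needed above.

\emph{(i) The Green filter.} The extra factor in Proposition~\ref{prop:full}(ii), which also appears in \cite[Lemma~A.7]{gist} as a product of row norms, cannot be removed. For Gaussian $R$ the variance in \eqref{eq:var} is at least $G_n(x,x)G_n(y,y)/r$, and $G_n(x,x)\gtrsim n\eps^2$ because $\|L\|\lesssim\eps^{-2}$.

\emph{(ii) The normalized Laplacian.} By \eqref{eq:bern} and the total variation bound in Lemma~\ref{lem:mean}, $\deg=c_0D$ for a constant $c_0$ and a diagonal matrix $D=I+\bO(\eps^2)$. The pseudoinverse of $D^{-1/2}LD^{-1/2}$ is $\Pi D^{1/2}L^\dagger D^{1/2}\Pi$, where $\Pi$ projects orthogonally to $D^{1/2}1$. The rows of $G_n$ have bounded mean absolute value, so $L^\dagger D1=L^\dagger(D1-1)=\bO(\eps^2)$ uniformly. The kernel of this pseudoinverse is therefore $(1+\bO(\eps^2))G_n+\bO(\eps^2)$, and that of $I-\Pi$ is $1+\bO(\eps^2)$. Thus Proposition~\ref{prop:green} and its consequences hold for the normalized Laplacian too.

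\emph{(iii) FastRP.} The filter $F=P+\cdots+P^k$, with $k$ fixed, is not a fixed function of $L$, but Corollary~\ref{cor:output} holds for it. The scaling that gives embeddings of order one is $\widetilde\Phi^n=\sqrt{n\eps^m}\,FR$, with $K_n(x,y)=n\eps^m[FF^\top]_{xy}$. Let $w_l$ be the $l$-fold convolution of $w/c_0$ on $M$. Apply \eqref{eq:bern} to $\eps^mw(x,\cdot)w_l(\cdot,y)$ and induct on $l$: every product of $l\le2k$ factors $P$ or $P^\top$ has kernel $w_l+\bO(\eps^{2-m})$. Within $\bO(\eps)$ of $x$, distances and volume are Euclidean up to factors $1+\bO(\eps^2)$. Monotonicity of $\eta$ and scaling then give $\eps^mw_l(x,x)=c_l+\bO(\eps^2)$ for constants $c_l>0$.

Consequently $K_n$ is bounded, equals a constant $c$ up to $\bO(\eps^2)$ on the diagonal, and vanishes when $d>4k\eps$. Only a fraction $\bO(\eps^m)$ of each row lies within that distance. So the proof of the corollary applies with $K(x,y)=c\,\one_{x=y}$. In this case the limiting output is just $\int v$.
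\end{remark}

\subsection{Proof of Proposition~\ref{prop:counter}}

(a) By Weyl's law, $g$ is trace class for $s>m/2$. Since $\|L\|\lesssim\eps^{-2}$ and $g$ decreases, $K_n(x,x)\ge n\,g(\|L\|)\gtrsim n\eps^{2s}\ge\log n$.

(b) On the circle of length $2\pi$ we have $K(x,y)=g(0)+2\sum_{l\ge1}g(l^2)\cos l(x-y)$. Put $\tau(\lambda)=\max(1-|\lambda|,0)$. For integers $2=l_1<l_2<\cdots$ let
\[
g_k(\lambda)=\tau(\lambda)+\sum_{j\le k}2^{-j}\tau(\lambda-l_j^2),\qquad g=\lim_kg_k .
\]
Each $g_k$ is regular, and $g$ is nonnegative, Lipschitz and trace class.

Given $l_1,\ldots,l_k$, choose $n_k>n_{k-1}$ so large that $n_k\ge e^{k^2}$ and that, with probability at least $1-2^{-k}$, the error in Proposition~\ref{prop:full}(i) for $g_k$ is at most $8^{-k}$. Then choose $l_{k+1}$ so that $l_{k+1}^2-1>\|L\|$ for every sample of size $n_k$. At that size $g(L)=g_k(L)$. So, with probability tending to one, the kernel of $g$ satisfies
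\[
K_{n_k}(x,y)=1+2\sum_{j\le k}2^{-j}\cos l_j(x-y)+\bO(8^{-k})
\]
at all pairs of nodes. In particular, it is uniformly bounded.

Take Gaussian $R$, $\varphi(t)=t$ and $v(x)=\sum_j2^{-j}\cos l_jx$. Then $\kappa$ is the third coordinate, hence Lipschitz. For $r$ large enough in terms of $k$, with probability tending to one, $e_n=K_n+\bO(8^{-k})$ at the sizes $n_{k-1}$ and $n_k$. The embeddings then have norm at most $2$. The denominators are $1+\bO(8^{-k})$, because $g(L)1=1$. By Chebyshev's inequality and orthogonality of the cosines,
\[
o_{n_k}(x_1)=\sum_{j\le k}4^{-j}\cos l_jx_1+\OP(8^{-k}).
\]
Between the sizes $n_{k-1}$ and $n_k$, the kernel at $(x_1,x_2)$ therefore changes by $2^{1-k}\cos l_k(x_1-x_2)$, and the output at $x_1$ by $4^{-k}\cos l_kx_1$, both up to $\OP(8^{-k})$. Each cosine has modulus at least $1/2$ with probability $2/3$. Since $n_{k-1}^{-\gamma}=o(4^{-k})$ for every $\gamma>0$, no polynomial rate holds. \qed

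\end{document}
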